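\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndFor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Distributed Exact All Pairs Shortest Cycles and Shortest Disjoint Paths in Near Linear Rounds in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized CONGEST algorithm that computes, for all pairs of nodes $s,t$ at once, the minimum total weight of $k$ disjoint paths from $s$ to $t$ in $\tO(k^5n)$ rounds. The graph may be directed or undirected, the paths may be edge-disjoint or node-disjoint, and the weights are polynomially bounded non-negative integers. For every fixed $k$ the bound is optimal up to polylogarithmic factors. The case $k=2$ gives the weight of the shortest cycle through every pair of nodes of an undirected graph. Near linear bounds were known for shortest paths ($k=1$) and for shortest cycles through at most one prescribed node. For $k\ge 3$ we know of no earlier $o(n^2)$ bound.

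Each of the $n^2$ pairs has its own residual graph. Our main tool is an encoding of distances in all these graphs together. We write them as orders of vanishing of rational functions with few shared parameters, and we bound the number of possible messages by counting sign patterns of real polynomials. The encoding relies on the unlimited local computation that the model allows.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The minimum weight cycle (MWC) problem asks for the lightest cycle of a graph, and the all nodes shortest cycles (ANSC) problem asks for the lightest cycle through each node. In the CONGEST model both have randomized $\tO(n)$ round algorithms~\cite{MR22}, which rest on the all pairs shortest paths (APSP) algorithm of Bernstein and Nanongkai~\cite{BN19}. Agarwal~\cite{A23} obtained this bound deterministically for MWC and for directed ANSC. He showed that a shortest cycle splits into an edge and two shortest paths of controlled hop length that meet in a small blocker set.

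These methods stop at one prescribed node. In an undirected graph, a cycle through two nodes $s$ and $t$ is a pair of node-disjoint $s$--$t$ paths, and neither path of the best pair needs to be a shortest path. More generally, the lightest set of $k$ disjoint $s$--$t$ paths is the cheapest connection that survives any $k-1$ failures, and finding it is a classical routing problem~\cite{S74,ST84}. We ask whether a network can compute the cost of such a connection for every pair in about the time that it needs for ordinary distances. We show that it can, for every fixed $k$.

\subsection{Our Results}

Our results are listed in Table~\ref{tab}. They hold with high probability (w.h.p.), for non-negative integer weights bounded by a polynomial in $n$, and with unlimited local computation. As in~\cite{A23}, the outputs are the optimal weights. Unlike~\cite{A23}, we use randomness and do not handle arbitrary real weights.

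\begin{table}[h]
\centering
\caption{Round bounds on graphs with $n$ nodes and $m$ edges. The previous bounds, which are the best that we know of in the literature, come from sending the whole graph to every node.}\label{tab}
\def\arraystretch{1.3}
\begin{tabular}{|c|c|c|}
\hline
{\bf Problem} & {\bf Previous Bound} & {\bf This Paper}\\ \hline
Directed/undirected all pairs $k$ disjoint paths, $k\ge2$ & $O(m)$ & $\bm{\tO(k^5n)}$\\ \hline
Undirected all pairs shortest cycles & $O(m)$ & $\bm{\tO(n)}$\\ \hline
\end{tabular}
\end{table}

\subsubsection{All Pairs Shortest Disjoint Paths}
Let $\delta_j(s,t)$ be the minimum total weight of $j$ edge-disjoint paths from $s$ to $t$, or $\infty$ if there are no such paths. In the node-disjoint version the paths must also share no node other than $s$ and $t$. For either version, Theorem~\ref{thm:main} lets every node $t$ learn $\delta_j(s,t)$ for all $s\ne t$ and all $j\le k$ in $\tO(k^5n)$ rounds. In particular, it gives all pairwise edge and node connectivities up to $k$ in a directed graph.

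For fixed $k$, $\Omega(n)$ rounds are necessary even for $\delta_k$ alone. Let $s,t$ lie on the large side of the complete bipartite graph $K_{k,n-k}$. Then $\delta_k(s,t)$ is the total weight of the edges at $s$ and at $t$. With random weights in $\{1,\dots,n\}$, node $t$ has to receive $\Omega(n\log n)$ bits over $k$ links.

\subsubsection{All Pairs Shortest Cycles}
Taking $k=2$, every node $t$ of an undirected graph learns the weight of the shortest cycle through $t$ and each other node in $\tO(n)$ rounds (Corollary~\ref{cor:cycles}). ANSC and MWC are minima of these values. We do not treat simple directed cycles through two prescribed nodes, whose existence is NP-hard to decide~\cite{FHW80}.

\subsection{Our Framework for Computing Disjoint Paths}

The value $\delta_{j+1}(s,t)-\delta_j(s,t)$ is a distance in the residual graph of a minimum cost flow. This graph depends on both $s$ and $t$, so we face $n^2$ shortest path problems in $n^2$ different graphs. Moreover, a flow can cross a cut of $c$ edges in exponentially many ways, so a distance matrix does not summarize one side of the cut. Our algorithm has three steps.

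\begin{enumerate}
\item Organize the nodes into a hierarchy of \emph{pieces}, each with a leader, and pass a sparse subgraph of every piece up the hierarchy.
\item In $k$ phases, compute the values for each pair at the leader of the smallest piece that contains the pair.
\item Deliver the values from the leaders to the target nodes.
\end{enumerate}

\subsubsection{Building the Hierarchy (Step 1).}
Every piece $Y$ with $c$ boundary edges can exchange $c|Y|$ words with its parent, all within $\tO(n)$ rounds. This is enough to send a subgraph that contains the portion in $Y$ of every optimal flow with at most one endpoint in $Y$.

\subsubsection{Augmenting All Flows Together (Step 2).}
A flow with both endpoints in $Y$ may leave $Y$ and return many times. The leader of $Y$ needs residual distances outside $Y$ for $|Y|^2$ such flows, and it cannot even afford to say how they cross the boundary. It sends instead a short signature of an algebraic model of $Y$. From the signatures both sides maintain a common list of $n^{O(k^3)}$ crossing patterns that includes all the true ones. The answers for the whole list depend on only $c^2$ parameters, and their encoding grows with the logarithm of the length of the list.

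\subsubsection{Delivering the Values (Step 3).}
A leader of constant degree may now hold $n^2$ values. We show that the values from one source to a known region with $c$ boundary edges fit into $O(kc)$ words. Other nodes decode such messages and encode them again for smaller regions. The sources are spread over these nodes so that no cut is overloaded.

\subsection{Related Work}

\subsubsection{Shortest Paths and Cycles in the CONGEST Model.}
A second randomized near linear APSP algorithm is due to Ghaffari and Trygub~\cite{GT24}, and deterministic APSP is studied in~\cite{AR20}. Lower bounds and sublinear approximations for MWC appear in~\cite{MR24,C26,CLM26}.

\subsubsection{Shortest Disjoint Paths.}
Suurballe and Tarjan~\cite{ST84} solve the sequential single source problem in near linear time by a method specific to $k=2$. Ogier, Rutenburg and Shacham~\cite{ORS93} give distributed algorithms for $k=2$ and one destination. For general $k$, Bil\`o et al.~\cite{B21} give a sequential $O(kn^2(k+\log n))$ time single source algorithm. They also prove that $k(n-1)$ edges suffice to preserve the optimal values from one source. Our Lemma~\ref{lem:core} is a many-terminal variant of this fact. Connecting several prescribed pairs by disjoint paths, as in~\cite{ZX26}, is a different problem.

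\subsubsection{Sources of the Techniques.}
Generic linear maps are used for connectivity in~\cite{CLL13}, and writing weights as exponents is standard~\cite{MVV87,M00}. The set of valuation vectors of a linear space is determined by the valuations of its minors (see~\cite{Sp08}), and we prove the form of this fact that we need. Our counting rests on Warren's theorem~\cite{W68}, and related bounds over valued fields appear in~\cite{BP21}. Our routing lemma combines expander decomposition~\cite{CS20}, routing by random walks~\cite{GKS17}, R\"acke's hierarchy~\cite{R02} and random delays~\cite{LMR94}. Steps 2 and 3 are the main contributions of this paper.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:pieces} carries out Step~1, and Section~\ref{sec:algebra} develops the encodings. Sections~\ref{sec:phases} and~\ref{sec:deliver} carry out Steps~2 and~3 and conclude with the main theorem.

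\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model}

The input is a simple graph $G=(V,E)$ and an integer $1\le k\le n$. The network is the underlying undirected graph, which is connected. Each node initially knows its incident edges and their weights. In a round it can send one \emph{word} of $O(\log n)$ bits over each link. Any $N$ words can be broadcast in $O(N+n)$ rounds~\cite{P00}, so we may assume that $V=\{1,\dots,n\}$.

Local computation is free. Some of our steps let a node choose an element of an infinite set, but this causes no problem of computability. For fixed parameters and a fixed hierarchy, these steps form a deterministic protocol on finitely many inputs with prescribed message lengths. The nodes can find a correct protocol of that shape by exhaustive search.

\subsection{Reduction to Unique Minimum Cost Flows}\label{sec:reduce}

Replace each undirected edge by two opposite arcs. For the node-disjoint version, split each node $v$ into an arc $(v^{\rm in},v^{\rm out})$ of weight zero and consider paths from $s^{\rm out}$ to $t^{\rm in}$. The network simulates the new graph with constant overhead. Thus it suffices to treat arc-disjoint paths in a digraph with at most two arcs between any two nodes.

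Next replace each weight $w(e)$ by $n^2Nw(e)+r_e$, where $N$ is a large polynomial in $n$ and the $r_e\in\{1,\dots,N\}$ are independent and uniform. The original optima are recovered by dividing by $n^2N$ and rounding down. The new weights are positive, so an optimal solution contains no cycle, and in particular no two opposite arcs. Let $W=n^{O(1)}$ be a known bound on the sum of all weights.

By the isolation lemma~\cite{MVV87} and a union bound, w.h.p.\ every finite $\delta_j(s,t)$ with $j\le k$ is attained by a unique arc set $F_j(s,t)$. We assume this from now on, and we set $F_0(s,t)=\emptyset$ and $\delta_0(s,t)=0$.

The \emph{residual graph} of an arc set $F$ is obtained by reversing the arcs of $F$ and negating their weights. We write $w_F$ for its weights. The successive shortest path algorithm, together with uniqueness, gives the following standard fact.

\begin{lemma}\label{lem:ssp}
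Let $j<k$ and $\delta_j(s,t)<\infty$. In the residual graph of $F_j(s,t)$ all cycles are positive, and the $s$--$t$ distance is $\delta_{j+1}(s,t)-\delta_j(s,t)$. If this distance is finite, the shortest $s$--$t$ walk is unique, and it is a path with arc set $F_j(s,t)\triangle F_{j+1}(s,t)$.
\end{lemma}

\subsection{Notations}

For $Y\subseteq V$, let $E[Y]$ be the set of arcs with both ends in $Y$. Let $\partial Y$ be the set of arcs with exactly one end in $Y$, and let $c(Y)=|\partial Y|$.

A \emph{flow on $Y$} is any set $F\subseteq E[Y]\cup\partial Y$. Its \emph{trace} is $F\cap\partial Y$, and its \emph{supply} at $v\in Y$ is its out-degree minus its in-degree at $v$. It is \emph{one-sided} if the supplies are all non-negative or all non-positive. It is \emph{optimal} if it minimizes $w(F\cap E[Y])$ among flows with the same trace and supplies. Equivalently, its residual graph has no negative cycle inside $Y$. The restriction of an optimal flow to a subset of $Y$ is optimal.

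Given $\tau\subseteq\partial Y$, reverse the arcs of $\tau$. The boundary arcs that now enter $Y$ are the \emph{inputs} at $\tau$, and the others are the \emph{outputs}. A \emph{table} at $\tau$ is an array indexed by inputs and outputs, with entries in $\{-W,\dots,W\}\cup\{\infty\}$.

The \emph{table of an optimal flow} $F$ with trace $\tau$ has as its entry $D(a,b)$ the residual distance inside $Y$ from the inner end of $a$ to the inner end of $b$. This entry equals the change in the optimal weight inside $Y$ when the supplies are kept and the trace is changed to $\tau\triangle\{a,b\}$.

\subsection{Known Tools}

\begin{lemma}[{\cite[Theorem 1.5]{CS20}}]\label{lem:cs}
In $\operatorname{polylog} n$ rounds one can find, w.h.p., node-disjoint subgraphs of conductance $1/\operatorname{polylog} n$ that together contain at least half of the edges of a network.
\end{lemma}

\begin{lemma}[\cite{R02}]\label{lem:racke}
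Every connected capacitated undirected graph on $N$ vertices has a laminar family of vertex sets of depth $O(\log N)$, containing the whole set and all singletons, and a unit flow $f_{uv}$ for every pair $u,v$, with the following property. If the demand across each set of the family is at most $\Lambda$ times the capacity of its cut, then routing the demands by the flows $f_{uv}$ causes congestion $O(\Lambda\log^3N)$.
\end{lemma}

\begin{lemma}[\cite{W68}, see also~\cite{Al95}]\label{lem:warren}
Any $N$ real polynomials of degree at most $d$ in $p$ variables, where $N,d\ge1$, take at most $(8edN)^p$ sign vectors in $\{-,0,+\}^N$.
\end{lemma}

\section{Computing a Hierarchy of Pieces}\label{sec:pieces}

We first obtain a routing primitive whose cost is governed by a known family of cuts. We then select the pieces from this family and compute their sparse subgraphs.

\subsection{Clusters and Routing}

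A \emph{batch} is a set of words, each held by an origin and addressed to a destination. A word \emph{crosses} $Z\subseteq V$ if exactly one of these two nodes is in $Z$.

\begin{lemma}\label{lem:route}
In $\tO(n)$ rounds, w.h.p., all nodes can learn a laminar family of \emph{clusters} $Z\subseteq V$, together with the numbers $c(Z)$, such that the following holds. The family has depth $O(\log n)$ and contains $V$ and all singletons. Say that a batch has \emph{load} at most $\Lambda$ if every cluster $Z$ is crossed by at most $\Lambda c(Z)$ of its words. Given $\Lambda=n^{O(1)}$, any such batch can be delivered in $\tO(\Lambda+n)$ rounds w.h.p.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cs} repeatedly to the remaining links. This partitions the links into expanders, with every node in $O(\log n)$ of them. Each node $v$ broadcasts its degree $\deg_J(v)$ in every expander $J$ that contains it. Let $\hat G$ have the vertices $V$ and one center for each $J$, joined to each $v\in J$ with capacity $\deg_J(v)$. All nodes know $\hat G$ and compute the same family and flows from Lemma~\ref{lem:racke}. We may take the flows to be acyclic.

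The clusters are the nonempty sets $\hat Z\cap V$, where $\hat Z$ is in the family. Their cut sizes are found by broadcasting $O(\log n)$ counts per node. A link of $J$ that is cut by $\hat Z$ has an end that is separated from the center of $J$. Hence $c(\hat Z\cap V)$ is at most twice the capacity of the cut $\hat Z$, and the flows route a batch of load $\Lambda$ in $\hat G$ with congestion $\tO(\Lambda)$.

A word from $u$ to $v$ follows a random path of $f_{uv}$, choosing each next vertex with probability proportional to the flow. The path is a sequence of at most $n$ \emph{hops} $a\to J\to b$, and it uses each center at most once. The expected number of hops through $J$ that start or end at a given node $a$ is $\tO(\Lambda)\deg_J(a)$.

To implement the hops, add loops to $J$ so that each degree $d(a)$ is a power of two in $[2\deg_J(a),4\deg_J(a))$. Let $P$ be the transition matrix of the random walk, and let $\pi$ be its stationary distribution. By the conductance bound there is a $T=\operatorname{polylog}n$ with $P^i(a,b)/\pi(b)\in[1/2,3/2]$ for all $i\ge T$. For $i\le 2T+1$ the entries of $P^i$ have $O(T\log n)$ bits. By exchanging rows, every node learns its own and its neighbors' rows of these powers in $\tO(n)$ rounds. This is done once.

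A hop from $a$ to $b$ is a walk of $2T+1$ steps from $a$ conditioned to end at $b$, and each step can be sampled locally. For $i\le T$, step $i+1$ uses the link $(y,z)$ with probability
\[
P^i(a,y)P(y,z)\frac{P^{2T-i}(z,b)}{P^{2T+1}(a,b)}\le 3P^i(a,y)P(y,z).
\]
We have $\sum_a d(a)P^i(a,y)P(y,z)=1$, so these steps use the link $\tO(\Lambda)$ times in expectation. The later steps are symmetric by reversibility.

The routes of different words are independent. Each has $\tO(n)$ steps and uses a link at most $2T+1$ times. By a Chernoff bound, every link is used $\tO(\Lambda+1)$ times w.h.p. Finally, delay each word by a uniformly random number of time slots up to $\Lambda+n$, and then let it take one step per slot. W.h.p.\ a link carries $\tO(1)$ words per slot, so a slot takes $\tO(1)$ rounds.
\end{proof}

We order $V$ so that every cluster is an interval.

\subsection{Pieces and Leaders}

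\begin{definition}
Pieces are defined from the bottom up. Every singleton $\{v\}$ is a \emph{piece}, with \emph{leader} $\ell(\{v\})=v$. The \emph{parts} of a larger cluster $X$ are the maximal pieces properly contained in it. Let $Y$ be a part with the largest $c(Y)$. Then $X$ is a piece if $3c(X)<c(Y)$, and in that case $\ell(X)=\ell(Y)$.
\end{definition}

The set $V$ is a piece because $c(V)=0$. A piece is the \emph{parent} of its parts, and we call it \emph{proper} if it is neither $V$ nor a singleton. All nodes know all pieces and leaders.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(a)] If $Y$ is a part of a piece $X$ and $Z$ is a cluster with $\ell(Y)\in Z\subsetneq X$, then $c(Z)\ge c(Y)/3$.
\item[(b)] Every piece $X$ other than a singleton has $c(X)\le|X|$.
\item[(c)] A batch in which the leader of every piece $Y\neq V$ exchanges at most $\alpha c(Y)|Y|$ words with the leader of its parent has load $O(\alpha n\log n)$.
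\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction on $|X|$. In (a) the case $Z=Y$ is trivial. If $Z\supsetneq Y$, then $Y$ is a part of $Z$ and $Z$ is not a piece, which gives the claim. If $Z\subsetneq Y$, let $Y'$ be the part of $Y$ with the same leader. Then $c(Z)\ge c(Y')/3>c(Y)$.

For (b), take a part $Y$ with $3c(X)<c(Y)$. If $Y$ is a singleton, then $c(Y)\le 2|X|+c(X)$. Otherwise $c(Y)\le|Y|$. In both cases $c(X)\le|X|$.

For (c), a cluster $Z$ that separates $\ell(Y)$ from the leader of its parent has $c(Z)\ge c(Y)/3$ by (a). So the load is at most $3\alpha\sum_Y|Y|$.
\end{proof}

\subsection{Sparse Summaries}

Number the ordered pairs of nodes from $1$ to $n^2$, and let $w^*(e)=w(e)+2^{-i}$ for the arc $e$ with number $i$. Distinct arc sets have distinct $w^*$-weights, and a flow that is optimal for $w^*$ is optimal for $w$.

\begin{definition}
The \emph{core} $H(Y)$ consists of the arcs of $E[Y]$ that are used by some one-sided $w^*$-optimal flow on $Y$. The \emph{summary} of $Y$ is the set $H(Y)\cup\partial Y$ with its weights.
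\end{definition}

The summary determines the optimal weight for every trace and every one-sided choice of supplies. Hence it determines the tables of all one-sided optimal flows. Also, $F_j(s,t)$ is $w^*$-optimal by uniqueness, and therefore
\begin{equation}\label{eq:core}
F_j(s,t)\cap E[Y]\subseteq H(Y)\qquad\text{unless both $s$ and $t$ lie in $Y$.}
\end{equation}

\begin{lemma}\label{lem:core}
$|H(Y)|\le c(Y)|Y|$.
\end{lemma}

\begin{proof}
We first count the arcs used by flows with non-positive supplies. Delete the arcs that leave $Y$, which keeps the supplies non-positive, and merge $V\setminus Y$ into one node $\sigma$. Fix $v\in Y$, and let $F^*$ be the maximum flow from $\sigma$ to $v$ of least $w^*$-weight. It is acyclic, so it has at most as many arcs into $v$ as there are arcs entering $Y$.

Let $F$ be a $w^*$-optimal flow with non-positive supplies, and suppose that an arc $e=(u,v)\in F\cap E[Y]$ is not in $F^*$. Form a digraph from $F\setminus F^*$ and the reversals of the arcs of $F^*\setminus F$. It lies in the residual graph of $F^*$, and its reversal lies in that of $F$. At every node other than $\sigma$ and $v$, its in-degree is at least its out-degree. We can therefore walk backwards from $e$, without repeating an arc, until we reach $\sigma$ or $v$.

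If we reach $\sigma$, then $F^*$ has an augmenting path, which is impossible. If we reach $v$, we obtain a cycle inside $Y$ of nonzero $w^*$-weight. Either the cycle improves $F^*$ or its reversal improves $F$, which is also impossible. Hence $e\in F^*$.

Sum over $v$. The symmetric argument bounds the arcs used by flows with non-negative supplies in terms of the arcs that leave $Y$.
\end{proof}

\begin{lemma}\label{lem:gather}
In $\tO(n)$ rounds, the leader of every piece learns the summaries of the piece and of its parts.
\end{lemma}

\begin{proof}
A one-sided $w^*$-optimal flow on $X$ restricts to such a flow on each part. So it lies in the union of the summaries of the parts, and $H(X)$ can be computed from this union. We send the summaries upwards in $O(\log n)$ batches and apply Lemmas~\ref{lem:core}, \ref{lem:pieces}(c) and~\ref{lem:route}.
\end{proof}

\section{Encoding Residual Distances}\label{sec:algebra}

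In this section we bound the lengths of the messages in Steps 2 and 3. Each message is an index into a set of possibilities that both its sender and its receiver know. The algebraic objects below are never transmitted.

\subsection{Counting Patterns}

Let $K=\mathbb{Q}(x)$. For $f\in K$, let $\nu(f)$ be the order of $f$ at $x=0$, with $\nu(0)=\infty$. A \emph{test} is a condition $\nu(f(z))\le\nu(g(z))$, where $f,g\in K[z_1,\dots,z_p]$.

\begin{lemma}\label{lem:count}
As $z$ ranges over $K^p$, any $N$ tests of degree at most $d$ have at most $(8edN)^p$ vectors of outcomes.
\end{lemma}

\begin{proof}
For $f,g\in K$, the condition $\nu(f)\le\nu(g)$ holds exactly when $f^2-xg^2\ge0$ for all sufficiently small real $x>0$. Choose one witness $z$ for each vector of outcomes, and substitute for $x$ a positive number that is small enough for all of them. The witnesses become real points at which the $N$ real polynomials $f^2-xg^2$ have distinct sign vectors. Apply Lemma~\ref{lem:warren} to the $2N$ polynomials $f\pm\sqrt{x}\,g$, whose signs determine those of $f^2-xg^2$. This gives the bound $(16edN)^p$.

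To obtain the stated constant, note that only the condition $f^2-xg^2\ge 0$ matters. After adding a small positive constant to each of these polynomials, no witness is a zero of any of them. Warren's bound for sign vectors without zeros~\cite{W68} is $(4ed'N)^p$ for degree $d'$, and here $d'=2d$.
\end{proof}

Put $B=10k^2W$. To \emph{compare} $f$ with $g$ is to apply the tests $\nu(0)\le\nu(f)$, $\nu(0)\le\nu(g)$, and $\nu(f)\le\nu(x^hg)$ for all integers $|h|\le B$. These $n^{O(1)}$ tests tell whether $f$ or $g$ vanishes. If neither does, they tell how $\nu(f/g)$ compares with every integer of absolute value less than $B$.

\subsection{Boxes and Gluing}

\begin{definition}
A \emph{box} on $Y$ is a subspace $L\subseteq K^{\partial Y}$ of row vectors. It has \emph{matrix} $M$ at a trace $\tau$ if $L=\{y: y_{\rm out}=y_{\rm in}M\}$, where the coordinates are split into the inputs and outputs at $\tau$. It \emph{shows} the table $D$ at $\tau$ if moreover $\nu(M_{ab})=D(a,b)$ for all $a,b$.

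A box \emph{matches} an optimal flow if it shows the table of that flow at its trace. It is \emph{faithful} if it matches every optimal flow with zero supplies.
\end{definition}

When a flow is defined on a superset of $Y$, these terms refer to its restriction to $Y$. The point of the definition is that one box can match flows with many different traces.

For a single node $v$, number the incident arcs $1,\dots,c$ and let $d_v$ be the in-degree. For an integer $i$ define
\[
L_v(i)=\{(g(1),\dots,g(c)) : g\in K[z],\ \deg g<d_v+i\}.
\]
A flow with supply $i$ at $v$ has $d_v+i$ inputs, and its table is zero. By Lagrange interpolation, $L_v(i)$ has a matrix of nonzero rationals at its trace. So $L_v(i)$ matches every such flow.

Let $X$ be partitioned into $Y_1,\dots,Y_h$, with boxes $L_1,\dots,L_h$, and let $E^\times$ be the set of arcs between different $Y_i$. Choose a nonzero rational $\lambda_e$ for each $e\in E^\times$. To \emph{glue} the boxes, take all tuples $(y^1,\dots,y^h)\in L_1\times\dots\times L_h$ such that
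\[
y^{i'}_e=\lambda_e x^{w(e)}y^i_e\qquad\text{for every arc $e\in E^\times$ from $Y_i$ to $Y_{i'}$,}
\]
and keep the coordinates in $\partial X$. The result is a box on $X$.

Gluing is an intersection followed by a projection. It is therefore \emph{monotone}: enlarging one box by $d$ dimensions enlarges the result by at most $d$ dimensions. We say that a statement holds for \emph{generic} $\lambda$ if it holds outside the zero set of a nonzero polynomial. Finitely many such statements can be satisfied together.

\begin{lemma}\label{lem:glue}
If $F$ is an optimal flow on $X$ and every $L_i$ matches $F$, then for generic $\lambda$ the glued box matches $F$.
\end{lemma}

\begin{proof}
Every $e\in E^\times$ is an output of one set $Y_i$ and an input of another. Its value as an input is $\mu_ex^{w_F(e)}$ times its value as an output, where $\mu_e=\lambda_e^{-1}$ if $e\in F$ and $\mu_e=\lambda_e$ otherwise.

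Define a square matrix $A$ indexed by $E^\times\cup\partial X$. If $e$ is an input and $e'$ is an output of the same $Y_i$, then $A_{ee'}$ is the corresponding entry of the matrix of $L_i$, multiplied by $\mu_{e'}x^{w_F(e')}$ when $e'\in E^\times$. All other entries are zero. The gluing equations read $z=y_{\rm in}+zA$, where $y_{\rm in}$ is supported on the inputs of $X$. If $I-A$ is invertible, the glued box therefore has a matrix at the trace of $F$, namely the input--output block of $(I-A)^{-1}$.

Regard the nonzero entries of $A$ as the arcs of an auxiliary digraph, with lengths $\nu(A_{ee'})$. Its walks expand into residual walks inside $X$. So it has no negative cycle, and its input--output distances form the table $D$ of $F$.

Choose an integer potential $\varphi$ that makes all reduced lengths non-negative, and replace $A_{ee'}$ by $x^{\varphi(e)-\varphi(e')}A_{ee'}$. This is a conjugation, after which we may set $x=0$. The determinant of $I-A$ then becomes a polynomial in $\mu$ with constant term $1$. Hence it has order zero for generic $\lambda$.

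Fix an input $a$ and an output $b$. If $D(a,b)=\infty$, then $b$ is unreachable from $a$ and the entry $(a,b)$ of the inverse is zero. Otherwise choose $\varphi$ with $\varphi(b)-\varphi(a)=D(a,b)$. We must show that the conjugated entry is nonzero at $x=0$.

As a power series in $\mu$, this value is a sum over the $a$--$b$ walks that use only arcs of reduced length zero. Each walk contributes a nonzero multiple of the product of $\mu_e$ over its inner vertices. A walk with the fewest arcs visits its vertices in breadth-first order, so no other walk has the same monomial. The value is thus a nonzero rational function of $\mu$, and it does not vanish for generic $\lambda$.
\end{proof}

In particular, gluing the boxes $L_v(0)$ shows that every set has a faithful box. Parallel arcs do not affect any of these arguments.

\subsection{Encoding the Values from One Source}

\begin{lemma}\label{lem:advice}
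Fix $R\subseteq V$, the weighted arcs $E[R]\cup\partial R$, and a source $s\in V$. As the rest of the graph varies, with total weight at most $W$, the vector $(\delta_j(s,v))_{v\in R\setminus\{s\},\,j\le k}$ takes at most $n^{O(kc(R))}$ values.
\end{lemma}

\begin{proof}
Add a dummy node outside $V$, with $k$ arcs $a_1,\dots,a_k$ into $s$ and $k$ arcs $b_{v1},\dots,b_{vk}$ from every $v\in R\setminus\{s\}$. We do not count these arcs in $c(R)$. Fix a faithful box $L_R$ on $R$. Whatever the rest of the graph is, we can glue $L_R$ with a faithful box on $V\setminus R$ to obtain a faithful box on $V$. Let $\Gamma$ be its matrix at the empty trace. Let $\Gamma_{vj}$ be the submatrix with rows $a_1,\dots,a_j$ and columns $b_{v1},\dots,b_{vj}$.

Suppose that $j<k$ and $\delta_j(s,v)<\infty$. Then the box has a matrix at the trace $\{a_1,\dots,a_j,b_{v1},\dots,b_{vj}\}$, so $\Gamma_{vj}$ is invertible. The entry $(a_{j+1},b_{v,j+1})$ of that matrix is the Schur complement $\det\Gamma_{v,j+1}/\det\Gamma_{vj}$. By faithfulness its order is the residual $s$--$v$ distance, which is $\delta_{j+1}(s,v)-\delta_j(s,v)$. Hence $\delta_j(s,v)=\nu(\det\Gamma_{vj})$ up to and including the first infinite value.

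Each row of $\Gamma$ comes from a vector of $L_R$. The outputs of this vector at the empty trace are fixed linear functions of its inputs. If $s\in R$, the inputs $a_1,\dots,a_k$ form a known unit vector, and in any case at most $c(R)$ inputs are unknown. So the entries of $\Gamma$ are fixed affine functions of at most $kc(R)$ unknowns. Compare every $\det\Gamma_{vj}$ with $1$ and apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Encoding Many Tables}

\begin{lemma}\label{lem:outer}
Let $\cT$ be a fixed set of traces of a set with $c\ge1$ boundary arcs. For any box on this set, $O(c^2\log(n|\cT|))$ bits suffice to say which table, if any, it shows at each $\tau\in\cT$.
\end{lemma}

\begin{proof}
Send the dimension $d$, and write the box as the row space of a $d\times c$ matrix. The box has a matrix at $\tau$ exactly when there are $d$ inputs and their minor is nonzero. Its entries are then ratios of maximal minors, up to sign. Compare each numerator with its denominator and apply Lemma~\ref{lem:count} with $p=dc$.
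\end{proof}

A flow with both endpoints in $Y$ may need a box of its own, and we cannot afford parameters for $|Y|^2$ boxes. We will see that the box for $(s,t)$ lies between a box that depends only on $t$ and a box that depends only on $s$. This motivates the next definition.

\begin{definition}
A \emph{model} of $Y$ consists of a \emph{middle box} $L$ and, for every $v\in Y$, boxes $L_v^-\subseteq L\subseteq L_v^+$, where both inclusions have codimension at most $k$. Its \emph{catalogue} at $\tau$ is the set of tables shown at $\tau$ by boxes $L'$ that satisfy $L_t^-\subseteq L'\subseteq L_s^+$ for some $s,t\in Y$.
\end{definition}

\begin{lemma}\label{lem:signature}
Let $Y$ be a proper piece and let $\cT$ be a set of traces.
\begin{enumerate}
\item[(a)] Every catalogue of every model of $Y$ has at most $n^{O(k^2)}$ tables.
\item[(b)] Every model can be assigned a \emph{signature} of $O\big(kc(Y)|Y|(\log|\cT|+k^2\log n)\big)$ bits that determines its catalogues at all $\tau\in\cT$.
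\end{enumerate}
\end{lemma}

\begin{proof}
Let $c=c(Y)$. Choose a projection $\Pi$ with row space $L$. There are projections $\Pi_v^\pm$ onto $L_v^\pm$ that differ from $\Pi$ by matrices of rank at most $k$. Write each difference as the product of a $c\times k$ and a $k\times c$ matrix. The model is now described by $p=c^2+4kc|Y|$ parameters, and $p\le 5kc|Y|$ by Lemma~\ref{lem:pieces}(b).

\medskip\noindent\emph{A linear system.}
Fix $\tau$, $s$ and $t$. The box with matrix $M$ at $\tau$ lies between $L_t^-$ and $L_s^+$ exactly when
\[
(m_0I\mid M)(I-\Pi_s^+)=0\qquad\text{and}\qquad \Pi_t^-\begin{pmatrix}M\\-m_0I\end{pmatrix}=0
\]
hold with $m_0=1$. This is a homogeneous system $Cm=0$ in the at most $c^2+1$ unknowns $m=(m_0,M)$. The entries of $C$ have degree at most two in the parameters. Let $S$ be the solution space and let $r=\dim S$.

Suppose that there is a solution with $m_0=1$, and let $L'$ be its box. Consider a solution $(0,M')$. The rows of $(0\mid M')$ lie in $\{y\in L_s^+:y_{\rm in}=0\}$, which has dimension $\dim L_s^+-\dim L'$. Also $M'$ annihilates the projection of $L_t^-$ to the inputs, which has codimension $\dim L'-\dim L_t^-$. These two numbers sum to at most $2k$. So the possible $M'$ form a space of dimension at most $k^2$, and $r\le k^2+1$.

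The solutions with $m_0=1$ are therefore affine functions of at most $k^2$ variables. Comparing each entry of $M$ with $1$ gives $n^{O(k^2)}$ tables by Lemma~\ref{lem:count}. Summing over $s$ and $t$ proves (a).

\medskip\noindent\emph{The signature.}
For a set $J$ of at most $k^2+1$ unknowns, let $C_J$ be $C$ without the columns in $J$, and put $g_J=\det(C_J^{\mathsf T}C_J)$. This is a polynomial of degree $O(c^2)$ in the parameters. For every $\tau\in\cT$ and $s,t\in Y$, compare all pairs $g_J,g_{J'}$. These are $|\cT|\,n^{O(k^2)}$ tests in total. The signature is the index of their vector of outcomes, and Lemma~\ref{lem:count} gives the stated length.

In $K$ a sum of squares vanishes only if all its terms do. Hence $g_J\ne0$ exactly when the columns of $C_J$ are independent. If every $g_J$ vanishes, then $r>k^2+1$ and the pair $(s,t)$ contributes no table at $\tau$. Otherwise $r$ is the least size of a set $J$ with $g_J\neq0$.

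For $|J|=r$, let $P_J$ be the minor on the coordinates $J$ of a fixed basis of $S$. Factor $C=C'C''$, where $C'$ has full column rank and $C''$ has full row rank. The maximal minors of $C''$ are proportional, up to sign, to the complementary minors $P_J$ of its kernel. So $g_J=\gamma P_J^2$, where $\gamma\ne0$ does not depend on $J$. The signature therefore tells which $P_J$ vanish, and how each $\nu(P_J/P_{J'})$ compares with the integers of absolute value at most $2rW$.

\medskip\noindent\emph{Reading off the catalogue.}
Let $D$ be a table and let $d=(0,D)$. We must decide whether some $m\in S$ has $\nu(m_a)=d_a$ in every coordinate $a$. Such an $m$ can then be divided by $m_0$.

Among the sets $J$ with $P_J\ne0$, choose one that has the most coordinates with $d_a=\infty$. Subject to this, minimize
\[
\nu(P_J)-\sum_{a\in J,\ d_a<\infty}d_a.
\]
On $S$ the coordinates in $J$ are free, and by Cramer's rule every other coordinate is
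\[
m_b=\sum_{a\in J}\pm\frac{P_{J-a+b}}{P_J}\,m_a .
\]
The choice of $J$ gives $\nu(P_{J-a+b}/P_J)+d_a\ge d_b$ for all $a\in J$ and $b\notin J$. We claim that the required $m$ exists exactly when every $b\notin J$ with $d_b<\infty$ has an $a$ for which equality holds.

If some $b$ has none, then $\nu(m_b)>d_b$ whenever the free coordinates have the required orders. If every $b$ has one, set $m_a=\xi_ax^{d_a}$ for $a\in J$, with generic rationals $\xi_a$ and with $x^\infty=0$. No leading terms cancel, so all orders are as required. The signature determines both the choice of $J$ and this condition, which proves (b).
\end{proof}

\section{Computing Shortest Disjoint Paths at the Leaders}\label{sec:phases}

The \emph{home} of a pair $s\ne t$ is the smallest piece that contains both nodes. In this section the leader of each piece computes the values of the pairs whose home is that piece. Phase $j$ passes from the flows $F_j$ to the flows $F_{j+1}$.

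\begin{definition}
In phase $j$, the \emph{inner flows} of $Y$ are the flows $F_j(s,t)$ with distinct $s,t\in Y$ and $\delta_j(s,t)<\infty$. An \emph{outer box} of $Y$ is a box on $V\setminus Y$ that matches every inner flow of $Y$.

A model of $Y$ is \emph{sound} if its middle box is faithful and each $L_v^\pm$ matches every optimal flow on $Y$ with supply $\pm j$ at $v$ and zero supply elsewhere. It is \emph{good} if it is sound and, for every inner flow, the catalogue at the trace of that flow contains its table on $Y$.
\end{definition}

Soundness concerns only one-sided flows, so it can be checked from the summary of $Y$. A singleton $\{v\}$ has the good model $L_v(-j)\subseteq L_v(0)\subseteq L_v(j)$, which the leader of its parent can construct without communication. The piece $V$ has a trivial outer box.

\begin{algorithm}[h]
\caption{Computing the values of all pairs at their homes}\label{alg:phases}
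\begin{algorithmic}[1]
\Statex \textbf{Input:} the pieces, and the summaries from Lemma~\ref{lem:gather}
\State Set $\cT_Y\leftarrow\{\emptyset\}$ for every proper piece $Y$.
\For{$j=0,\dots,k-1$}
\State\label{st:up} \parbox[t]{0.88\linewidth}{\textbf{Bottom up}, for every proper piece $Y$ with parent $X$: node $\ell(Y)$ glues the models of its parts and sends the signature for $\cT_Y$ to $\ell(X)$. Node $\ell(X)$ picks a sound model of $Y$ with this signature.\strut}
\State\label{st:down} \parbox[t]{0.88\linewidth}{\textbf{Top down}, for every proper piece $Y$ with parent $X$: node $\ell(X)$ glues its outer box with the middle boxes of the parts other than $Y$. It sends the tables that the result shows at the traces in $\cT_Y$. Node $\ell(Y)$ picks a box that shows the same tables.\strut}
\State\label{st:aug} \parbox[t]{0.88\linewidth}{\textbf{Local step:} each leader augments the flows of the pairs whose home is its piece.\strut}
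\State\label{st:list} \parbox[t]{0.88\linewidth}{\textbf{Local step:} both holders of $\cT_Y$ extend it, using the catalogues from Step~\ref{st:up} and the tables from Step~\ref{st:down}.\strut}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:phases} maintains two invariants at the start of phase $j$. Both hold for $j=0$.
\begin{enumerate}
\item[(I1)] For every proper piece $Y$, its leader and the leader of its parent hold the same list $\cT_Y$. The list has size $n^{O(jk^2)}$ and contains the trace on $\partial Y$ of every inner flow of $Y$.
\item[(I2)] For every pair $(s,t)$ with home $X$, the leader $\ell(X)$ knows $\delta_j(s,t)$. If this value is finite, it also knows the restriction of $F_j(s,t)$ to $X$.
\end{enumerate}
The next three lemmas give the details of the steps, assuming these invariants.

A leader has to choose the scalars $\lambda$ without knowing the flows that must be matched. There are only finitely many possible input graphs, and each has finitely many flows. The leader considers every input graph that is consistent with its summaries and for which its models and boxes have the required properties. It chooses $\lambda$ to be generic for all the resulting applications of Lemma~\ref{lem:glue}.

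\begin{lemma}\label{lem:updown}
After Step~\ref{st:up}, the leader of every piece holds a good model of each of its parts. After Step~\ref{st:down}, the leader of every piece other than a singleton holds an outer box of that piece.
\end{lemma}

\begin{proof}
Suppose that $\ell(Y)$ holds good models of the parts of $Y$. It uses one $\lambda$ for all the following gluings. It obtains $L$ by gluing the middle boxes. It obtains $L_v^\pm$ by using the box $L_v^\pm$ in the part that contains $v$, and the middle boxes elsewhere. By monotonicity the result is a model, and by Lemma~\ref{lem:glue} it is sound.

Let $F=F_j(s,t)$ be an inner flow of $Y$. In every part that contains neither $s$ nor $t$, the middle box matches $F$. There are two cases for the other parts.

\emph{(i) The nodes $s$ and $t$ lie in different parts.} The boxes $L_s^+$ and $L_t^-$ of these parts match $F$. Gluing them with the other middle boxes gives a box on $Y$ that matches $F$. By monotonicity it lies between the new $L_t^-$ and the new $L_s^+$.

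\emph{(ii) They lie in the same part.} The model of this part is good, so $F$ is matched there by a box between $L_{t'}^-$ and $L_{s'}^+$ for some $s',t'$. Gluing it with the other middle boxes again matches $F$ and preserves the two inclusions.

So the model of $Y$ is good. The model picked by $\ell(X)$ is sound and, by Lemma~\ref{lem:signature}(b), has the same catalogues on $\cT_Y$. By (I1) it is good as well.

For Step~\ref{st:down}, the set $V\setminus Y$ is the disjoint union of $V\setminus X$ and the other parts of $X$. An inner flow of $Y$ is an inner flow of $X$, and it has zero supplies in these parts. So the glued box is an outer box of $Y$ by Lemma~\ref{lem:glue}. By (I1), so is any box that shows the same tables on $\cT_Y$.
\end{proof}

\begin{lemma}\label{lem:aug}
Step~\ref{st:aug} can be carried out so that (I2) holds for $j+1$.
\end{lemma}

\begin{proof}
Let $(s,t)$ have home $X$ and $\delta_j(s,t)<\infty$. The leader forms the residual graph of $F_j(s,t)$ on the union of the summaries of the parts of $X$. It represents $V\setminus X$ by the table that its outer box shows at the trace of this flow.

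Every walk in this graph expands into a true residual walk of the same length. The true augmenting path, if there is one, lies in $F_j(s,t)\cup F_{j+1}(s,t)$. Since $s$ and $t$ lie in different parts, \eqref{eq:core} shows that all its arcs inside $X$ are present. By Lemma~\ref{lem:ssp}, a shortest path computation gives its length and its arcs in $E[X]\cup\partial X$, or shows that $\delta_{j+1}(s,t)=\infty$.
\end{proof}

\begin{lemma}\label{lem:list}
Step~\ref{st:list} can be carried out so that (I1) holds for $j+1$.
\end{lemma}

\begin{proof}
Consider every $\tau\in\cT_Y$ at which the outer box shows a table $D'$, and every table $D$ in the catalogue at $\tau$. Form a digraph with vertex set $\partial Y$. For an input $a$ and an output $b$ of $Y$, it has an arc $a\to b$ of length $D(a,b)+w_\tau(b)$ and an arc $b\to a$ of length $D'(b,a)+w_\tau(a)$. Arcs of infinite length are omitted.

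If this digraph has no negative cycle, take the lexicographically first shortest path $P$ for each reachable ordered pair of vertices, including the one-vertex paths. Add $\tau\triangle V(P)$ to the list, and keep the old traces. Both leaders obtain the same new list. By Lemma~\ref{lem:signature}(a), it is longer by a factor of at most $n^{O(k^2)}$.

Now let $s,t\in Y$ and $\delta_{j+1}(s,t)<\infty$. The true trace $\tau$ of $F_j(s,t)$, with its true tables on $Y$ and on $V\setminus Y$, is among the cases considered. Let the augmenting path cross $\partial Y$ at $e_1,\dots,e_h$, in this order. If $h=0$, the trace does not change. Otherwise the path $P$ chosen from $e_1$ to $e_h$ expands into a residual walk that is no longer than the corresponding portion of the augmenting path. By the uniqueness in Lemma~\ref{lem:ssp}, it equals that portion. So $\tau\triangle V(P)$ is the trace of $F_{j+1}(s,t)$.
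\end{proof}

\begin{lemma}\label{lem:phases}
In $\tO(k^5n)$ rounds, Algorithm~\ref{alg:phases} gives the leader of every piece $X$ the values $\delta_1(s,t),\dots,\delta_k(s,t)$ of all pairs with home $X$.
\end{lemma}

\begin{proof}
Correctness follows from (I2). By (I1), $\log|\cT_Y|=O(k^3\log n)$ throughout. By Lemmas~\ref{lem:signature}(b), \ref{lem:outer} and~\ref{lem:pieces}(b), each message for $Y$ has $O(k^4c(Y)|Y|)$ words. Each of the $k$ phases consists of $O(\log n)$ batches. By Lemmas~\ref{lem:pieces}(c) and~\ref{lem:route}, each batch takes $\tO(k^4n)$ rounds.
\end{proof}

\section{Delivering the Values to All Nodes}\label{sec:deliver}

We process the pieces from the top down, treating the pieces of equal depth in parallel. Fix a piece $X$ other than a singleton. A \emph{region} is a union of parts of $X$. For a source $s\in V$ and a region $R$, let $\mathrm{ans}(s,R)$ be the list of values $\delta_j(s,v)$ for all $j\le k$ and all $v\in R$ such that no part contains both $s$ and $v$.

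We assume that $\ell(X)$ knows $\mathrm{ans}(s,X)$ for every $s$, and we deliver $\mathrm{ans}(s,Y)$ to $\ell(Y)$ for every part $Y$. By Lemma~\ref{lem:phases}, the assumption holds for $V$, and the delivery establishes it for the parts of $X$. Once we reach the singletons, every node has its output.

\begin{lemma}\label{lem:code}
There is a $\beta=O(k)$ with the following property. If two nodes know the summaries of all parts in a region $R$, then one of them can tell the other $\mathrm{ans}(s,R)$ in $\beta\min\{c(R),|R|\}$ words.
\end{lemma}

\begin{proof}
The plain list has $O(k|R|)$ words. For the other bound, delete from each part in $R$ the inner arcs that are not in its core. By~\eqref{eq:core} this does not change $\mathrm{ans}(s,R)$. Both nodes know all remaining arcs that meet $R$, so Lemma~\ref{lem:advice} applies.
\end{proof}

Sending these messages directly to each part would overload $\ell(X)$. We therefore pass them through intermediate nodes. These nodes must know the regions that they handle, and together they must have enough bandwidth.

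\subsection{Ranks and Tasks}

A \emph{block} is a cluster that is a union of parts of $X$. The \emph{rank} of a part $Y$ is $\rho(Y)=\lfloor\log_2c(Y)\rfloor$. Let $r^*=O(\log n)$ be the largest rank of a part.

The other blocks get their ranks from the bottom up. For a block $Z$, let $\cM_r(Z)$ be the set of maximal blocks of rank at least $r$ that are properly contained in $Z$, and let
\[
g_r(Z)=\sum_{Z'\in\cM_r(Z)}c(Z').
\]
If $Z$ is not a part, $\rho(Z)$ is the largest $r\le r^*$ with $g_r(Z)\ge c(Z)$. Such an $r\ge0$ exists because $\cM_0(Z)$ partitions $Z$. For every block we have
\begin{equation}\label{eq:above}
g_r(Z)\le c(Z)\qquad\text{if } r>\rho(Z).
\end{equation}
The set $\cM_{r+1}(Z)$ arises from $\cM_r(Z)$ by replacing every member $Z'$ of rank exactly $r$ with $\cM_{r+1}(Z')$. So~\eqref{eq:above} gives $g_{r+1}(Z)\le g_r(Z)$, and hence
\begin{equation}\label{eq:below}
g_r(Z)\ge c(Z)\qquad\text{if $r\le\rho(Z)$ and $Z$ is not a part.}
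\end{equation}
By Lemma~\ref{lem:pieces}(a), the member of $\cM_{r^*}(X)$ that contains $\ell(X)$ has a larger cut than $X$. Thus $\rho(X)=r^*$.

A \emph{task} is a pair $(Z,r)$, where $Z$ is a block and $0\le r\le\rho(Z)$. For a part $Y$ we keep only the \emph{final task} $(Y,\rho(Y))$. The region of a task is
\[
R(Z,r)=Z\setminus\bigcup\cM_{r+1}(Z).
\]
It contains only parts of rank at most $r$, and its cut has size at most $c(Z)+g_{r+1}(Z)$.

The \emph{subtasks} of a non-final task $(Z,r)$ are $(Z,r-1)$, if $r>0$, and the tasks $(Z',r)$ for the members $Z'\in\cM_r(Z)$ of rank exactly $r$. Their regions partition $R(Z,r)$. The root task $(X,r^*)$ has region $X$. Each passage to a subtask lowers $r$ or descends in the family of clusters, so every final task is reached from the root in $O(\log n)$ steps.

Every task has a \emph{worker} for every source. The worker of the final task of $Y$ is always $\ell(Y)$. The other workers are chosen as follows.

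\begin{lemma}\label{lem:workers}
For each non-final task $(Z,r)$, all nodes can compute the same assignment of the $n$ sources to leaders of parts of rank at least $r$ in $Z$, such that every cluster $U\subsetneq Z$ receives at most $3nc(U)/g_r(Z)+1$ sources.
\end{lemma}

\begin{proof}
Split a unit of mass among the members $Z'$ of $\cM_r(Z)$ in proportion to $c(Z')$. If $Z'$ is a part, put its share on its leader. Otherwise split the share among $\cM_r(Z')$ in the same way, and continue. By~\eqref{eq:below} and induction, every block $Z'\subsetneq Z$ of rank at least $r$ receives mass at most $c(Z')/g_r(Z)$.

A block $U\subsetneq Z$ of smaller rank receives mass at most $g_r(U)/g_r(Z)$, which is at most $c(U)/g_r(Z)$ by~\eqref{eq:above}. A cluster $U$ properly inside a part $Y$ receives mass only if it contains $\ell(Y)$, and then $c(Y)\le3c(U)$ by Lemma~\ref{lem:pieces}(a).

Lay out the masses of the nodes on $[0,1)$ in the order in which clusters are intervals. Assign source $s$ to the node at position $(s-1)/n$. A cluster of mass $\theta$ receives at most $n\theta+1$ sources.
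\end{proof}

\subsection{The Delivery Algorithm}

\begin{algorithm}[h]
\caption{Delivering the values from a piece $X$ to its parts}\label{alg:deliver}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\mathrm{ans}(s,X)$ at $\ell(X)$, for every source $s\in V$
\State\label{st:multi} For each $r\le r^*$, send the summaries of all parts of rank at most $r$ from $\ell(X)$ to the leaders of all parts of rank $r$.
\State\label{st:root} For each $s$, node $\ell(X)$ sends $\mathrm{ans}(s,X)$ to the worker of the root task for $s$.
\State\label{st:split} From the root task down, for each $s$: the worker of each task decodes its message and sends $\mathrm{ans}(s,R')$ to the worker of each subtask, where $R'$ is the region of that subtask.
\end{algorithmic}
\end{algorithm}

After Step~\ref{st:multi} of Algorithm~\ref{alg:deliver}, every worker of a task $(Z,r)$ knows the summaries of all parts of rank at most $r$. So Steps~\ref{st:root} and~\ref{st:split} can use the encoding of Lemma~\ref{lem:code}, and every $\ell(Y)$ ends up with $\mathrm{ans}(s,Y)$ for all $s$. It remains to count the rounds.

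\begin{lemma}\label{lem:deliver}
Running Algorithm~\ref{alg:deliver} on all pieces takes $\tO(kn)$ rounds.
\end{lemma}

\begin{proof}
A message for $X$ crosses only clusters properly inside $X$, and pieces of equal depth are disjoint. So it suffices to show that one piece needs $\operatorname{polylog}n$ batches of load $\tO(kn)$.

For a given $r$, the data in Step~\ref{st:multi} has $O(2^r|X|)$ words by Lemma~\ref{lem:core}. List its recipients in the interval order, and send it to the first one. Then halve the list repeatedly, with the first node of each sublist sending the data to the first node of its second half. The messages of one batch span disjoint intervals, so at most two of them cross any cluster. A crossed cluster has cut size at least $2^r/3$ by Lemma~\ref{lem:pieces}(a). Hence each batch has load $O(n)$.

Steps~\ref{st:root} and~\ref{st:split} use $O(\log n)$ batches, and we bound their total load. Consider the worker of a non-final task $(Z,r)$ for one source. By~\eqref{eq:below}, the message that it receives and its message to $(Z,r-1)$ have at most $2\beta g_r(Z)$ words each. By~\eqref{eq:above}, its message to a subtask $(Z',r)$ has at most $2\beta c(Z')$ words. So it handles at most $6\beta g_r(Z)$ words. It also handles at most $2\beta n$ words, because the regions of the subtasks are disjoint.

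Fix a cluster $U\subsetneq X$. We classify the messages that cross $U$ by the role of their endpoint in $U$. If this endpoint is a worker, then the block of its task meets $U$, so it contains $U$ or is contained in it.

\emph{(i) A worker of a non-final task $(Z,r)$ with $Z\supsetneq U$.} By Lemma~\ref{lem:workers}, one such task accounts for at most
\[
\frac{3nc(U)}{g_r(Z)}\cdot6\beta g_r(Z)+2\beta n=O(\beta nc(U))
\]
words. There are $O(\log^2n)$ such tasks.

\emph{(ii) A worker of a task $(Z',r)$ with $Z'\subseteq U$.} Its outgoing messages stay inside $U$. So the message comes from a task $(Z,r)$ with $Z\supsetneq U$ and $Z'\in\cM_r(Z)$. Fix $(Z,r)$, for which there are $O(\log^2n)$ choices. Either $Z'=U$, or $U$ is a block of rank less than $r$ and all these $Z'$ belong to $\cM_r(U)$. By~\eqref{eq:above}, the values $c(Z')$ sum to at most $c(U)$. This gives at most $2\beta nc(U)$ words over all sources.

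\emph{(iii) The worker of the final task of a part $Y\supsetneq U$.} It receives at most $\beta nc(Y)\le3\beta nc(U)$ words, by Lemma~\ref{lem:pieces}(a).

\emph{(iv) The node $\ell(X)$ in Step~\ref{st:root}.} It sends at most $\beta nc(X)\le\beta nc(U)$ words, again by Lemma~\ref{lem:pieces}(a).

The load is thus $O(kn\log^2n)$, and Lemma~\ref{lem:route} completes the proof.
\end{proof}

Randomness is used only to perturb the weights and in Lemma~\ref{lem:route}, which is invoked for $\tO(k)$ batches. The reductions of Section~\ref{sec:reduce} and Lemmas~\ref{lem:gather}, \ref{lem:phases} and~\ref{lem:deliver} now give our main result.

\begin{theorem}\label{thm:main}
Let $G$ be an $n$-node directed or undirected graph with non-negative integer weights bounded by a polynomial in $n$, and let $1\le k\le n$. There is a randomized CONGEST algorithm, with unlimited local computation, that runs in $\tO(k^5n)$ rounds and w.h.p.\ gives every node $t$ the minimum total weight of $j$ disjoint $s$--$t$ paths for all $s\ne t$ and all $j\le k$. This holds both for edge-disjoint paths and for internally node-disjoint paths.
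\end{theorem}

\begin{corollary}\label{cor:cycles}
Under the same assumptions, every node $t$ of an undirected graph can learn the weight of the shortest cycle through $s$ and $t$, for all $s\neq t$, in $\tO(n)$ rounds w.h.p.
\end{corollary}

\end{document}
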